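# How Much Rent Can Monitoring Save in Congested Waters? A Sharp Bound for Perry's Fishing Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Perry's fishing game, $N$ states choose quotas and costly monitoring, and fishermen then choose where to fish. Call the rent of the first fisherman in a fishery its grade. When costs are equal, there are no patrols, and the sea has $d$ distinct grades, no pure equilibrium keeps more than the share

$$\left[1+\Big(\tfrac{N-1}{2\sqrt N}-\sqrt{d-1}\Big)_+^2\right]^{-1}$$

of the maximum rent. The bound is sharp for every $N\ge2$ and every $d$. Hence seas of this kind with almost fully efficient equilibria exist exactly when $N\le 4d-3$. Two suitably chosen fisheries per state suffice for every $N$, but the ratio of the highest grade to the lowest must then be exponential in $N$. With an explicit correction term, the upper bound also covers patrols and unequal costs.

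## 1. Introduction

In seas such as the East China Sea, a vessel can reach foreign fishing grounds about as cheaply as its own. A government can therefore profit from its neighbors' stocks by issuing too many quotas and declining to check where they are used. Perry (2021a) models this as a game in which each state chooses quotas and a level of monitoring, controls, and surveillance (MCS). He proves that no state uses MCS when each owns one fishery. His computations suggest that the same is true with several fisheries, and he names games with many fisheries and states as a priority for research.

This paper determines how far that pessimistic conclusion extends, by asking how much of the sea's rent the best pure equilibrium can keep. The answer is exact for *frictionless* seas, where states have equal costs and no patrols, so that a state's own MCS is the only restraint on where its fleet goes. Without MCS, an equilibrium of such a sea keeps at most the Cournot share $4N/(N+1)^2$. With MCS, the best possible share is the expression in the abstract. It is approached by equilibria in which, for $d\ge2$, every state monitors and nobody fishes illegally.

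The mechanism is domestic. A state with a rich fishery and a poor one needs MCS to keep holders of the poor quota out of its own rich fishery, and the same MCS keeps them out of foreign waters. If the state drops MCS to raid its neighbors, its whole fleet earns a single rent per vessel. When grades are far apart, it can then exploit essentially only one grade. Among identical states at the legal optimum, raiding a grade pays $(N+1)^2/4N$ times its legal value, while monitoring preserves $d$ grades. Comparing the two gives the threshold $N\le4d-3$. Above the threshold, the best equilibria make raids unattractive by depleting the richest fisheries alone.

Two further results for frictionless seas show what this mechanism requires. If states may differ, two fisheries each can support almost full efficiency for any $N$. However, if the ratio of highest to lowest grade is at most $e^{\lambda N}$, the best share is of order $1/N$ for $\lambda<1/2$. With no limit on the number of fisheries, it tends to 1 for $\lambda>1/2$. All constructions with MCS use fisheries that are large relative to its cost.

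Section 2 discusses earlier work. Section 3 sets out the game and states the theorems, Section 4 gives examples, and Section 5 concludes. Proofs are in Appendix A, and Appendix B comments on parameters.

## 2. Literature Review

The closest work is Perry (2021a), which introduced the game on the basis of the Gordon-Schaefer model (Gordon 1954; Schaefer 1954). Besides the result on MCS, it gives conditions under which patrols sustain the legal optimum among three states with one fishery each. Its treatment of MCS with several fisheries is numerical. Perry (2021b) studies many fisheries numerically in a different game, concerned with allocating patrols. Beard and Nøstbakken (2010) study governments that cheat on a sharing agreement by relaxing enforcement on a common stock. I know of no earlier sharp efficiency bound for Perry's game with MCS.

The share $4N/(N+1)^2$ is the classical ratio of Cournot profit to monopoly profit under linear demand. Tsitsiklis and Xu (2013) bound this ratio for more general demand. Comparing the best equilibrium with the optimum follows the price of stability of Anshelevich et al. (2008), and summing one deviation inequality per player is a standard device in that literature.

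The constructions borrow from price discrimination. Malueg and Snyder (2006) show that discriminating among $d$ markets can multiply a monopolist's profit by almost $d$ under linear demand. Widely separated markets of equal value are a familiar source of such gaps, as is the equal-revenue construction behind logarithmic gaps. What is added here is the analysis of rival states who choose how far to separate the markets, together with matching bounds over all pure equilibria. The resulting equilibria resemble the weakest-link public goods of Hirshleifer (1983). Multiple markets also support cooperation in Bernheim and Whinston (1990), but through repeated play, whereas the present game is played once.

## 3. The Fishing Game and Its Best Equilibria

There are $N\ge2$ states and a finite set $J$ of fisheries. State $k$ owns a nonempty subset $J_k$. Under total effort $E_j$, fishery $j$ has steady-state biomass $x_j=Z_j(1-q_jE_j/r_j)$ and pays revenue $p_jq_jx_j$ per fisherman. Fishermen of state $k$ have cost $c_k$. With $c=\min_kc_k$, revenue net of $c$ is

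$$R_j=A_j-E_j/w_j,\qquad\text{where}\quad A_j=p_jq_jZ_j-c,\quad w_j=\frac{r_j}{p_jq_j^2Z_j}.\tag{1}$$

Call $R_j$ the *rent* of the fishery, $A_j$ its *grade*, and $w_j$ its *size*. All grades are assumed positive.

State $k$ chooses quotas $F_h\ge0$ for each $h\in J_k$ and an MCS level $m_k\ge0$. MCS imposes the penalty $\mu_k=\beta_mm_k$ on its own illegal fishermen and costs $C(\mu_k)=a_1(\mu_k/\beta_m)^{a_2}$. The constants $a_1,a_2,\beta_m>0$ are arbitrary and fixed throughout. Patrols $P_i$ impose a further penalty $\tau_{kj}=\beta_kP_i\ge0$ on illegal fishing in $j\in J_i$. Write $\gamma_k=c_k-c$. A fisherman with a quota for $h\in J_k$, said to be of *type* $h$, earns in fishery $j$

$$\pi_{jh}=\begin{cases}R_j-\gamma_k,&j=h,\\ R_j-\gamma_k-\tau_{kj}-\mu_k,&j\ne h.\end{cases}\tag{2}$$

He may also stay idle and earn 0. In a *subgame equilibrium* (SGE), the mass $F_h$ of each type is divided among its best options. The utility $u_k$ is the total earned by the fishermen of $k$, less $C(\mu_k)$. For every strategy profile an SGE exists, and all SGE give the same biomasses and utilities (Perry 2021a, Theorems 1 and 2 and Appendix A.2). Below, *equilibrium* means a pure Nash equilibrium among the states.

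An instance of the game is called a *sea*. Let $d$ be its number of distinct grades and $\Lambda=A_{\max}/A_{\min}$ its *spread*. Put

$$\tau=\max_{k,j}\tau_{kj},\qquad \Delta=2\tau+\max_k\gamma_k.$$

The sea is *frictionless* if $\Delta=0$.

The maximum rent of a set $S$ of fisheries is $V(S)=\sum_{j\in S}w_jA_j^2/4$, attained at $R_j=A_j/2$. With $U=\sum_ku_k$ and $V=V(J)$, the *efficiency* of a profile is $U/V\le1$. In a frictionless sea, $V$ is the total value of Perry's legal optimum when MCS is free. Finally, write $x_+=\max\{x,0\}$ and

$$\kappa=\frac{4N}{(N+1)^2},\qquad \rho_N(D)=\left[1+\Big(\frac{N-1}{2\sqrt N}-\sqrt D\Big)_+^2\right]^{-1}.\tag{3}$$

The function $\rho_N$ is continuous and nondecreasing, and $\rho_N(0)=\kappa$.

### *3.1. A Sharp Bound on Efficiency*

The first theorem places no restriction on the number, sizes, or ownership of the fisheries.

**Theorem 1. Unavoidable loss of rent.**

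In any sea, every equilibrium has efficiency at most $\rho_N(D+\phi)$, where

$$D=\min\{d-1,\ 1+\tfrac12\ln\Lambda\},\qquad \phi=\frac{(N+1)^3}{4N}\cdot\frac{\Delta}{A_{\min}}.$$

In a frictionless sea, an equilibrium in which no state uses MCS has efficiency at most $\kappa$.

*Proof.* See Appendix A.

**Theorem 2. Sharpness.**

For all $N\ge2$ and $d\ge1$, the supremum of efficiency over frictionless seas with $d$ grades and their equilibria is $\rho_N(d-1)$. It equals 1 if and only if $N\le4d-3$. The supremum is approached with identical states, each owning one fishery of each grade. For $d\ge2$, it is approached by equilibria in which every state uses MCS and nobody fishes illegally.

*Proof.* See Appendix A.

### *3.2. How Different the Fisheries Must Be*

The number $d$ counts grades in the whole sea, so an individual state need not own many of them.

**Theorem 3. One fishery versus two.**

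Fix $N\ge2$. In a frictionless sea with one fishery per state, every equilibrium has efficiency at most $\kappa$. For every $\eta<1$, some frictionless sea with two fisheries per state has an equilibrium with efficiency above $\eta$, in which every state uses MCS and nobody fishes illegally.

*Proof.* See Appendix A.

Perry's theorem on the non-use of MCS therefore fails with a second fishery, and the resulting gain over every equilibrium without MCS can be a factor of order $N$. The last theorem finds the spread that such gains need. Let $\eta^*(N,\Lambda)$ be the supremum of equilibrium efficiency over frictionless seas with $N$ states, any number of fisheries, and spread at most $\Lambda$.

**Theorem 4. An exponential threshold for the spread.**

Fix $\lambda>0$ and let $N\to\infty$. If $\lambda<1/2$, then

$$\eta^*(N,e^{\lambda N})=\frac{4+o(1)}{N\,(1-\sqrt{2\lambda})^2}.$$

If $\lambda>1/2$, then $\eta^*(N,e^{\lambda N})\to1$.

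*Proof.* See Appendix A.

## 4. Examples

### *4.1. Example 1: Three States with Two Fisheries Each*

Consider a frictionless sea with three identical states and $C(\mu)=\mu$. Each state owns a rich fishery of grade 100 and size 1, and a poor fishery of grade 4 and size 400. The maximum rent per state is 4100. Table 1 shows two equilibria of this sea, both verified in Appendix A.5.

**Table 1. Two Equilibria of Example 1**

| | Without MCS | With MCS |
|---|---|---|
| Quotas per state | 1275 in total | 55 rich, 799.5 poor |
| Penalty $\mu_k$ | 0 | 42.99875 |
| Rent in rich fisheries | 1.06 | 45 |
| Rent in poor fisheries | 1.06 | 2.00125 |
| Utility per state | 1351.3 | 4032.0 |
| Efficiency | 33.0% | 98.3% |

By Theorem 1, no equilibrium without MCS could exceed 75%. In the monitored equilibrium the rich rent is 45, below its optimal value of 50. A state that tried to raise it would attract its neighbors' poor-quota holders, who are just indifferent. The example also shows that finding an equilibrium without MCS numerically does not rule out a much better one with it.

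### *4.2. Comparative Statics for the Bound*

Table 2 evaluates the supremum in Theorem 2. Two grades permit almost full efficiency for up to five states. For fixed $d$, the supremum is asymptotic to $4/N$, as it is without MCS.

**Table 2. Best Efficiency in Frictionless Seas**

| $N$ | $d=1$ | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|---|
| 3 | .7500 | 1 | 1 | 1 |
| 6 | .4898 | .9996 | 1 | 1 |
| 10 | .3306 | .8482 | .9999 | 1 |
| 20 | .1814 | .4417 | .6648 | .8667 |

## 5. Conclusion and Future Work

In frictionless seas, self-interested monitoring can raise the best equilibrium share of rent from $4N/(N+1)^2$ to a supremum of exactly $\rho_N(d-1)$. Among a few states, two sufficiently different grades can recover almost all the rent without a treaty. Among many states, the required spread grows exponentially, which supports Perry's case for negotiated agreements.

The correction $\phi$ is not claimed to be sharp, and an exact bound with patrols and unequal costs remains open. Mixed equilibria are not covered. It would also be useful to know which adjustment processes lead states to a monitored equilibrium when, as in Example 1, an unmonitored one exists as well.

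## Appendix A. Proofs of Theorems 1 through 4

For a given SGE, let $T=\max_jR_j$, and let $E_j^{-k}$ be the effort in $j$ by states other than $k$. Primes denote values after a deviation. Three facts are used repeatedly.

First, every rent is nonnegative, since fishermen may stay idle. Second, a fisherman of state $k$ can always earn at least $T-\tau-\gamma_k-\mu_k$. Hence *illegal fishing occurs only where $R_j\ge T-\tau$*. Third,

$$U\le\sum_jE_jR_j=\sum_jw_jR_j(A_j-R_j).\tag{4}$$

### *A.1. Proof of Theorem 1*

**Lemma A1. The value of a raid.**

Take any strategy profile, a state $k$, and a number $s<T-\tau$. Put

$$Q_k=\sum_j\big(w_j(A_j-s)-E_j^{-k}\big)_+.$$

If $k$ switches to $\mu_k=0$ and issues $Q_k$ quotas in total, its utility is at least $(s-\tau-\gamma_k)Q_k$.

*Proof.* It suffices to show $T'\ge s$. Suppose $T'<s$, so that $E_j'>w_j(A_j-s)$ for every $j$. Let $X=\{j:E_j'>E_j^{-k}\}$. This set contains every fishery with a positive term in $Q_k$, including any fishery with $R_j=T$. Hence $\sum_{j\in X}(E_j'-E_j^{-k})>Q_k$, and the other states' effort in $X$ has increased.

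Some type $h$ of a state $l\ne k$ therefore now uses a fishery $j\in X$ and previously used an option $i$ outside $X$, possibly idleness. That option has not become worse, since a fishery outside $X$ has $E_i'\le E_i$. So $\pi'_{jh}\ge\pi'_{ih}\ge\pi_{ih}$, and $\pi_{ih}$ was the best payoff available to type $h$.

If $j\ne h$, then $R_j'-\gamma_l-\mu_l\ge\pi_{ih}\ge T-\tau-\gamma_l-\mu_l$, so $R_j'\ge T-\tau$.

If $j=h$, then $\pi'_{hh}\ge\pi_{hh}$, so $E_h\ge E_h'>E_h^{-k}$. Thus $k$ was fishing illegally in $h$, and $R_h'\ge R_h\ge T-\tau$.

Both cases contradict $T'<s$. ∎

**Lemma A2. Only the top fisheries are overfished.**

At an equilibrium, $R_j\ge\min\{T-\tau,A_j/2\}$ for every $j$.

*Proof.* Suppose this fails for some $j\in J_k$. Then $E_j>0$, and all fishing in $j$ is legal. Cancel the idle quotas of $k$, which changes no utility. Put $z=\max_i(R_i-\tau_{ki})-\mu_k$. Every fisherman of $k$ can earn at least $z-\gamma_k$, and no illegal option pays him more.

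For small $\epsilon>0$, let $k$ withdraw the quotas of $w_j\epsilon$ legal fishermen in $j$, and keep all other fishermen in place. This raises $R_j$ by $\epsilon$. Since $R_j+\epsilon<T-\tau$, nobody wants to enter $j$ illegally. If no fisherman of type $j$ fishes illegally, the result is an SGE.

Otherwise the original rent satisfies $R_j=z$, and so $\mu_k\ge T-\tau-R_j>0$. There are two cases.

- Some other $h\in J_k$ has legal fishing and $R_h=z$. Reissue the quotas of the illegal type $j$ fishermen as quotas for $h$. Their earnings are unchanged and are optimal for their new type.
- Every other $h\in J_k$ with legal fishing has $R_h>z$. Lower $\mu_k$ by $\epsilon$. Type $j$ is again indifferent, the other types with legal fishing still prefer it, and illegal fishermen earn more where they are.

In every case the result is an SGE of the new profile. Earnings in $j$ equal $w_j(R_j-\gamma_k)(A_j-R_j)$, and they rise strictly because $R_j<A_j/2$. No other earnings of $k$ fall, and its MCS cost does not rise. This contradicts equilibrium. ∎

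Now fix an equilibrium, and let $\delta=\kappa\phi=(N+1)\Delta/A_{\min}$. For $\sigma\ge0$, definition (3) gives

$$\frac1{\rho_N(\sigma/\kappa)}=1+\frac{\big(N-1-(N+1)\sqrt\sigma\big)_+^2}{4N}.\tag{5}$$

The theorem is therefore trivial if $\delta\ge1$ or $U\le0$. Assume otherwise, and put $\hat U=U/(1-\delta)\ge U$.

Let $A_{\min}/(N+1)\le t\le T$, and apply Lemma A1 with $s=t-\tau$, using continuity when $t=T$. It gives $u_k\ge(t-\Delta)Q_k\ge(1-\delta)tQ_k$. Sum over $k$, using $\sum_kE_j^{-k}=(N-1)w_j(A_j-R_j)$ and the subadditivity of the positive part. The result is

$$t\sum_jw_j\big(A_j+(N-1)(R_j+\tau)-Nt\big)_+\le\hat U\qquad\text{for }\frac{A_{\min}}{N+1}\le t\le T.\tag{6}$$

**Lemma A3. Loss in the top fisheries.**

Let $H$ be a nonempty set of fisheries with $R_j\ge T-\tau$, and let $D\ge0$. Suppose

$$U\le\sum_{j\in H}w_jT(A_j-T)+Y,\qquad Y\le\min\{\kappa D\hat U,\ V(J\setminus H)\}.$$

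Then $U/V\le\rho_N(D+\phi)$.

*Proof.* Put $\sigma=\kappa D+\delta$. By (5) we may assume $\sqrt\sigma<(N-1)/(N+1)$. Let $W=\sum_Hw_j$ and $\bar A=\sum_Hw_jA_j/W$, and set

$$x=(\bar A-T)\sqrt{W/\hat U},\qquad y=T\sqrt{W/\hat U}.$$

The hypotheses give $xy\ge1-\sigma>0$, so $x,y>0$. Together with convexity they also give

$$V-U\ge\sum_Hw_j(A_j/2-T)^2\ge W(\bar A/2-T)^2\ge U(x-y)^2/4.$$

By (5), it remains to prove

$$x-y\ge\big(N-1-(N+1)\sqrt\sigma\big)/\sqrt N.\tag{7}$$

If $x\ge Ny$, then $x^2\ge N(1-\sigma)\ge N(1-\sqrt\sigma)^2$. Hence $x-y\ge(1-1/N)x\ge(N-1)(1-\sqrt\sigma)/\sqrt N$, which implies (7).

If $x<Ny$, then $\bar A<(N+1)T$, so $t=(\bar A+(N-1)T)/(2N)$ lies in $[\bar A/(N+1),T]$. Inequality (6), restricted to $H$, gives $(x+Ny)^2\le4N$. Therefore

$$(Ny-x)^2=(x+Ny)^2-4Nxy\le4N\sigma.$$

Adding the bounds on $x+Ny$ and $Ny-x$ gives $y\le(1+\sqrt\sigma)/\sqrt N$. Then $x\ge(1-\sigma)/y\ge\sqrt N(1-\sqrt\sigma)$, and (7) follows. ∎

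To prove the theorem, let $H=\{j:A_j>2T\}$ and $L=J\setminus H$. By Lemma A2, $R_j+\tau\ge T$ on $H$ and $R_j+\tau\ge A_j/2$ on $L$. We bound $V(L)$ in two ways, both trivial if $L$ is empty.

For $j\in L$, put $B_j=(N+1)A_j/(2N)$ and $f_j(t)=t(B_j-t)_+$. Let $t_0$ and $t_1$ be the least and greatest values of $B_j/2$ on $L$. Since $A_j/(N+1)\le B_j/2\le A_j/2\le T$, inequality (6) gives

$$N\sum_{j\in L}w_jf_j(t)\le\hat U\qquad\text{for }t_0\le t\le t_1.\tag{8}$$

Note that $NB_j^2/4=A_j^2/(4\kappa)$. Taking $t=B_j/2$ in (8) shows that the fisheries of any one grade in $L$ have maximum rent at most $\kappa\hat U$.

For the second bound, $2t_0\le B_j\le2t_1$ implies

$$\frac{B_j^2}4=\frac12\int_0^\infty(B_j-t)_+\,dt\le\frac34f_j(t_0)+\frac12\int_{t_0}^{t_1}f_j(t)\frac{dt}t+\frac14f_j(t_1).$$

Multiply by $Nw_j$, sum over $L$, and apply (8). This yields $V(L)\le\kappa(1+\frac12\ln\Lambda)\hat U$.

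If $H$ is nonempty, then $L$ has at most $d-1$ grades, so $V(L)\le\kappa D\hat U$. On $H$ we have $R_j\le T<A_j/2$. By (4), Lemma A3 therefore applies with $Y=V(L)$.

If $H$ is empty, then $(1-\delta)\hat U\le V(L)\le\kappa(D+1)\hat U$. Thus $D+\phi\ge1/\kappa-1=(N-1)^2/(4N)$, and the asserted bound is 1.

Finally, suppose the sea is frictionless and nobody uses MCS. Every fishery in use then has rent $T$. Apply Lemma A3 to the set of these fisheries, with $Y=D=0$. ∎

### *A.2. Proof of Theorem 2*

All seas in the rest of Appendix A are frictionless, so illegal fishing occurs only where the rent is highest.

Suppose each state owns one *rich* fishery of grade $A$ and size $b$, and at least one *poor* fishery. Choose $T<A/2$ greater than every poor grade. Choose target rents $R_j=T$ for rich fisheries and $R_j\in(0,A_j)$ for poor ones, and let $z_k$ be the least target rent in $J_k$. The *monitored profile* is

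$$F_j=w_j(A_j-R_j),\qquad\mu_k=T-z_k>0.$$

Legal fishing by everyone is an SGE of this profile, because illegal fishing pays the fishermen of $k$ at most $z_k$. For $0\le z\le t$, define

$$O_k(z,t)=\sum_{\text{poor }j\in J_k}w_j\max_{z\le v\le t}v(A_j-v)_+.$$

**Lemma A4. A bound on all deviations.**

Suppose $F_j\ge bA$ for every poor $j$. For each deviation of $k$ from the monitored profile, there are $0\le z\le t\le T$ such that its utility is at most

$$G_k(z,t)=b\big[t(A-t)+(N-1)z(T-t)\big]+O_k(z,t)+z\sum_{\text{poor }j\notin J_k}w_j(R_j-t)_+-C(t-z).$$

*Proof.* Let $\mu'$ be the new penalty of $k$. If $T'=0$, nobody earns anything, and $z=t=0$ works.

Suppose $0<T'\le T$. Put $t=T'$ and $z=(t-\mu')_+$, so that $\mu'\ge t-z$. We claim that all fishermen of a foreign type $h\in J_i$ fish legally. If $R_h'=t$, legal fishing is their unique best option. If $R_h'<t$, nobody fishes illegally in $h$. The absence of some of them would then give $R_h'>R_h\ge z_i\ge t-\mu_i$, which again makes legal fishing uniquely best. This proves the claim.

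The effort of $k$ in a foreign fishery $h$ is therefore $w_h(R_h-t)_+$, and each unit earns at most $z$. Any fishery of $k$ that is in use has rent in $[z,t]$. Its poor fisheries thus yield at most $O_k(z,t)$, and its rich fishery yields at most $bt(A-t)$ since $t<A/2$. Adding gives $G_k(z,t)$.

Suppose instead that $T'>T$. No poor fishery has rent $T'$. Nor does a foreign rich fishery, since it would then keep all its quota holders and have rent at most $T$. So all illegal fishing takes place in the rich fishery of $k$.

Take another state $i$ and a poor fishery $h\in J_i$ with $R_h=z_i$. Type $h$ can earn $R_h+(T'-T)>0$, so none of it is idle. It cannot all fish illegally, because $F_h\ge bA$ would force $T'\le0$. Hence $R_h'\ge R_h+(T'-T)$, and at least $w_h(T'-T)$ of its fishermen are in the rich fishery of $k$. The earnings of $k$ there are at most

$$bT'(A-T')-T'w_h(T'-T)\le bT(A-T)+(T'-T)(bA-T'w_h)\le bT(A-T),$$

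since $T'w_h\ge A_hw_h\ge F_h\ge bA$.

Put $z=\min\{(T'-\mu')_+,T\}$. Then $\mu'\ge T-z$, and every poor fishery of $k$ in use has rent in $[z,T]$. The utility is at most $G_k(z,T)$. ∎

The next lemma supplies the equilibria for Theorems 2, 3, and 4. Given the poor fisheries, define

$$\Psi_k(z,t)=O_k(z,t)+z\sum_{\text{poor }j\notin J_k}w_j(A_j/2-t)_+.$$

**Lemma A5. Construction of equilibria.**

Let $0<\theta<\frac{N-1}{N+1}$, $\theta^2<\sigma<1$, and $\varepsilon>0$. Assign each state poor fisheries with total maximum rent $\sigma$. Suppose that:

(i) $N\varepsilon\le\frac12(1-\sigma)\big(\frac{N-1}{N+1}-\theta\big)$;

(ii) every poor fishery has $A_j\le\varepsilon^2$ and $w_jA_j\ge8(N+1)$;

(iii) $\Psi_k(z,t)\le1-5N\varepsilon$ for all $k$ whenever $\varepsilon t<z\le t$.

Give each state a rich fishery of grade 1 and a suitable common size, and multiply all sizes by $K$. For large $K$, some monitored profile is an equilibrium with efficiency greater than $\rho_N(\theta^2/\kappa)$.

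*Proof.* The symbols $w_j$, $b$, $O_k$, and $\Psi_k$ refer to sizes before multiplication by $K$. Set

$$T=\frac{1+\theta}{N+1-(N-1)\theta},\qquad b=\frac{1-\sigma}{T(1-T)},\qquad\alpha=\frac{1-\sigma}{1-\theta^2}<1.$$

Substitution gives

$$\frac{b\,(1+(N-1)T)^2}{4N}=\alpha,\qquad b\Big(\frac12-T\Big)^2=\alpha\,\frac{(N-1-(N+1)\theta)^2}{4N}.\tag{9}$$

Also $\frac1{N+1}\le T<\frac12$, so $1-\sigma\le bT\le2$ and $b\le2(N+1)$. Since $1-2T\ge\frac{N-1}{N+1}-\theta$, condition (i) implies

$$2N\varepsilon\le1-2T,\qquad 2N\varepsilon\le bT(1-2T),\qquad\varepsilon^2\le\frac1{4N^2}\le\frac T4.\tag{10}$$

*The profile.* Let $z_k$ be the largest maximizer of $KO_k(z,T)-C(T-z)$ on $[0,\varepsilon^2]$, and let $g_k$ be the least grade in $J_k$. The function $O_k(\cdot,T)$ is continuous and nonincreasing. It equals $\sigma$ up to $g_k/2$ and is smaller afterward. Hence $z_k\ge g_k/2$. Moreover $O_k(z_k,T)\ge\sigma-C(T)/K$, so $z_k\to g_k/2$ as $K\to\infty$.

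For poor $j\in J_k$, set $R_j=\max\{z_k,A_j/2\}$. The least of these is $z_k$, and $R_j\to A_j/2$. For large $K$ we have $F_j\ge Kw_jA_j/4\ge Kb$, so Lemma A4 applies. The monitored profile gives

$$u_k=K(1-\sigma)+KO_k(z_k,T)-C(T-z_k)\ge K-C(T).\tag{11}$$

*Deviations.* Put $\Phi(z,t)=b[t(1-t)+(N-1)z(T-t)]$. Then

$$G_k(z,t)=K\big[\Phi+\Psi_k+o(1)\big]-C(t-z),$$

where the $o(1)$ is uniform in $(z,t)$ as $K\to\infty$ and is zero for $t\ge\varepsilon^2$. When $z<\varepsilon^2$, (10) gives

$$\Phi=1-\sigma-b(T-t)\big(1-T-t-(N-1)z\big)\le1-\sigma-\tfrac12b(1-2T)(T-t).\tag{12}$$

Four cases cover all $0\le z\le t\le T$.

1. Suppose $z\ge\varepsilon^2$. Then $\Psi_k=0$, and $\Phi\le bt(1+(N-1)T-Nt)\le\alpha$ by (9).

2. Suppose $\varepsilon t<z<\varepsilon^2$. Then $t<\varepsilon$, so $\Phi\le t(b+(N-1)bT)\le4N\varepsilon$. By (iii), $\Phi+\Psi_k\le1-N\varepsilon$.

3. Suppose $z<\varepsilon^2$, $z\le\varepsilon t$, and $t<T/2$. Since $t(A_j/2-t)\le A_j^2/16$, we have $\Psi_k\le\sigma+N\varepsilon/4$. By (10) and (12), $\Phi\le1-\sigma-N\varepsilon/2$. So $\Phi+\Psi_k\le1-N\varepsilon/4$.

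4. Suppose $z<\varepsilon^2$ and $t\ge T/2$. Then $\Psi_k(z,t)=O_k(z,T)$ and $t-z\ge T/4$. Let $M$ be a Lipschitz constant for $C$ on $[T/4,T]$. By (12) and the choice of $z_k$,
$$G_k(z,t)\le u_k+(T-t)\big(M-\tfrac12Kb(1-2T)\big).$$

In the first three cases, $\Phi+\Psi_k$ is below 1 by a margin independent of $K$. By (11), all four cases therefore give $G_k\le u_k$ for large $K$, and the profile is an equilibrium.

Finally, $V=NK[1+b(\frac12-T)^2]$ and $U\ge N(K-C(T))$. Since $\alpha<1$, equations (5) and (9) give the claimed efficiency for large $K$. ∎

Theorem 1 gives the upper bound in Theorem 2. For the construction, first let $d\ge2$. Put

$$\theta_*=\min\Big\{\sqrt{\kappa(d-1)},\ \frac{N-1}{N+1}\Big\},$$

and choose $\theta>0$ and $\sigma$ with $\theta^2<\sigma<\theta_*^2$. Give each state poor fisheries of grades $\varepsilon^2,\varepsilon^4,\dots,\varepsilon^{2(d-1)}$, each with $w_jA_j^2=4\sigma/(d-1)$. Conditions (i) and (ii) hold for small $\varepsilon$.

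For (iii), let $\varepsilon t<z\le t$. A grade $g$ with size $w$ contributes to $\Psi_k$ the amount

$$\psi=w\Big[\max_{z\le v\le t}v(g-v)_++(N-1)z(g/2-t)_+\Big].$$

If $g\le\varepsilon t$, then $\psi=0$. If $g\ge t/\varepsilon$, then $\psi\le Nwgt\le N\varepsilon wg^2$. At most one grade lies strictly between these limits. For that grade, $\psi\le wg^2/4$ if $t\ge g/2$, and otherwise $\psi\le wt\big((N+1)g/2-Nt\big)$. Either way $\psi\le wg^2/(4\kappa)$. Hence

$$\Psi_k\le\frac{\sigma}{\kappa(d-1)}+4N\varepsilon.$$

As $\sigma<\kappa(d-1)$, condition (iii) holds for small $\varepsilon$. Lemma A5 gives efficiency above $\rho_N(\theta^2/\kappa)$, which tends to $\rho_N(d-1)$ as $\theta\uparrow\theta_*$.

For $d=1$ we use Theorem 3 of Perry (2021a): when each state owns one fishery, any response with costly MCS is strictly worse than some response without it. In a frictionless sea this also follows from Lemma A1. The state's active fishermen earn a common amount $s$ and fish where $R_j\ge s$, so $Q_k$ is at least their number. Dropping MCS thus recovers their earnings, to within any margin if $s=T$, and saves its cost.

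Give each state one fishery of grade 1 and size 1. Without MCS, every rent is $(1-\sum_kF_k/N)_+$. This is a linear Cournot game, and its equilibrium $F_k=N/(N+1)$ has efficiency $\kappa=\rho_N(0)$.

Lastly, $\rho_N(d-1)=1$ exactly when $N+1/N\le4d-2$. For integers this means $N\le4d-3$. ∎

### *A.3. Proof of Theorem 3*

With one fishery per state, no equilibrium uses MCS, as just noted. The first claim follows from Theorem 1.

For the second, choose $\theta\in(0,\frac{N-1}{N+1})$ with $\rho_N(\theta^2/\kappa)>\eta$, and choose $\sigma\in(\theta^2,1)$. Give state $k=1,\dots,N$ a single poor fishery, with grade $\varepsilon^{2k}$ and maximum rent $\sigma$.

Let $\varepsilon t<z\le t$. Fisheries with $A_j\le\varepsilon t$ contribute nothing to $\Psi_k$. Each fishery with $A_j\ge t/\varepsilon$ contributes at most $w_jA_jt\le4\varepsilon$. At most one fishery remains, and it contributes at most $\sigma$, whoever owns it. So $\Psi_k\le\sigma+4N\varepsilon$, and all conditions of Lemma A5 hold for small $\varepsilon$. ∎

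### *A.4. Proof of Theorem 4*

For $\lambda<1/2$, Theorem 1 gives the upper bound

$$\rho_N(1+\lambda N/2)=\frac{4+o(1)}{N(1-\sqrt{2\lambda})^2}.$$

For the constructions, if $\lambda<1/2$, fix constants $\theta>0$ and $\sigma$ with $\theta^2<\sigma<2\lambda$. If $\lambda>1/2$, take $\theta=\sigma=(N-2)/(N+1)$. In both cases $\sigma/(2\lambda)$ is at most a constant less than 1.

Put $\varepsilon=N^{-5}$ and $n=\lfloor N(\lambda N-10\ln N)\rfloor$. Give each state $n$ poor fisheries with

$$A_i=\varepsilon^2e^{-i/N},\qquad w_iA_i^2=4\sigma/n,\qquad i=1,\dots,n.$$

After fisheries of grade 1 are added, the spread is $N^{10}e^{n/N}\le e^{\lambda N}$. Conditions (i) and (ii) hold for large $N$.

Let $\varepsilon t<z\le t$. At most $10N\ln N+1$ grades lie in $(\varepsilon t,t/\varepsilon)$. Treating the other grades as before,

$$O_k(z,t)\le4\varepsilon+(10N\ln N+1)\sigma/n=o(1).$$

With $f(x)=x(\frac12-x)_+$, the foreign part of $\Psi_k$ is at most $(N-1)\frac{4\sigma}n\sum_if(t/A_i)$. The function $y\mapsto f(e^y)$ is unimodal, with maximum $1/16$ and integral $1/8$. The points $\ln(t/A_i)$ are spaced $1/N$ apart, so the sum is at most $N/8+1/16$. Thus $\Psi_k\le\sigma/(2\lambda)+o(1)$, and (iii) holds for large $N$.

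Lemma A5 now gives efficiency above $\rho_N(\theta^2/\kappa)$. For $\lambda>1/2$ this equals $4N/(4N+1)$. For $\lambda<1/2$ it equals $(4+o(1))/(N(1-\theta)^2)$, and $\theta$ may be taken arbitrarily close to $\sqrt{2\lambda}$. ∎

### *A.5. Verification of Example 1*

The equilibrium with MCS is the monitored profile with $T=45$ and poor rent $z_*=2+1/800$. Each state earns $4032+1/1600$. Lemma A4 applies because $799.5\ge100$, and

$$G_k=t(100-t)+2z(45-t)+400\max_{z\le v\le t}v(4-v)_++800z(z_*-t)_+-(t-z).$$

- If $z\ge4$, then $G_k\le t(190-3t)<3009$.
- If $t<4$, the first two terms total less than 760. The next two total at most $400t(4+2z_*-3t)<2135$ when $t\le2$, and less than 1603 when $t>2$. So $G_k<2895$.
- If $z<4\le t$, then $\partial G_k/\partial t=99-2t-2z>0$. At $t=45$, $G_k=2430+z+400\max_{v\ge z}v(4-v)$. This is greatest at $z=z_*$, where it equals the state's utility.

In the profile without MCS, the common rent solves $5100-1203T=3825$, and each state earns $1275^2/1203$. Consider a deviation with top rent $t>0$. All 2550 foreign fishermen fish at rent $t$. The rich fisheries hold fewer than 300 of them, so $t<4$. Every foreign fishery is then in use and has rent $t$.

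If the deviator's poor fishery has rent below $t$, the other five must hold the foreign fishermen. Then $3500-803t\ge2550$, so $t<2$. Hence any fishery with rent below $t$ has $t<A_j/2$ and would yield more at rent $t$. Total rent is therefore at most $t(5100-1203t)$. Subtracting foreign earnings leaves the deviator at most $t(2550-1203t)\le1275^2/1203$. ∎

## Appendix B. Comments on Parameters

### *B.1. Biological parameters*

Any positive grades and sizes arise in the Gordon-Schaefer model. Fix $c$ and $q_j,Z_j>0$, and take $p_j=(A_j+c)/(q_jZ_j)$ and $r_j=w_jq_j(A_j+c)$. The constructed seas are extremal examples and are not calibrated to data.

### *B.2. Patrols and costs*

The equilibria of Lemma A5 persist, with adjusted MCS and quotas, under any common patrol penalty $\tau_{kj}=\tau<T/4$. That game is the frictionless one with cost $C((\mu-\tau)_+)$ and with the total penalty restricted to $\mu\ge\tau$. The proof applies unchanged to this cost function, and the penalties it constructs exceed $\tau$.

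For Perry's East China Sea calibration, $N=3$ and $\phi>0.9$, so Theorem 1 gives only the trivial bound. The theorem is informative when patrols and cost differences are small relative to the grades.
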